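# Normal Limits for the Attractive Autologistic Model on Arbitrary Bounded-Degree Graphs Outside a Vanishing Set of Interaction Strengths

Claude

*Autonomous unpublished manuscript*

Monte Carlo estimates of the normalizing constant make exact likelihood inference feasible for the autologistic (Ising) model on irregular lattices with free boundary. Existing limit theorems say little about this inference when the dependence is strong. In this article, we treat the attractive model on an arbitrary graph with $n$ sites, bounded degree and no isolated sites. For each value of the abundance parameter $\alpha$ in a bounded range, including $\alpha=0$, we prove that the interaction statistic is asymptotically normal for all interaction parameters $\beta$ in a compact subinterval of $(0,\infty)$, apart from an exceptional set. This set may depend on the graph and on $\alpha$, but its Lebesgue measure tends to zero uniformly in both. We assume no stationarity, amenability or decay of correlations, and we do not condition on a boundary. Off the exceptional set, and with $\alpha$ known, the posterior of $\beta$ is asymptotically normal and the Bayes and maximum likelihood estimators are efficient. When $\alpha$ is bounded away from zero, the same holds for $(\alpha,\beta)$ jointly, with no exceptional set. The proof also shows that the mean energy per site is equicontinuous in $\beta$ over all graphs of bounded degree.

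**Key Words:** Bernstein–von Mises theorem; Ising model; Local asymptotic normality; Normalizing constant; Phase transition; Random currents.

## 1. INTRODUCTION

A standard model for binary spatial data is the autologistic model of Besag (1974). Let $G=(V,E)$ be a neighborhood graph with $n$ sites. The probability of $\mathbf s\in\{-1,1\}^V$ is

$$f(\mathbf s|\alpha,\beta)=\frac{\exp\{\alpha T_1+\beta T\}}{\varphi(\alpha,\beta)},\qquad T_1=\sum_{x\in V}s_x,\qquad T=\sum_{xy\in E}s_xs_y .\tag{1.1}$$

The model is called attractive when $\beta>0$, and $T$ is the energy up to sign. Liang (2007) estimated the whole function $\varphi$ by continuous contour Monte Carlo and used it for a Bayesian analysis on an irregular lattice of 2,293 sites with free boundary. In his simulations the Bayes estimator was clearly more accurate than the maximum pseudo-likelihood estimator (MPLE) under strong dependence, including at $\alpha=0$ with $\beta$ beyond the critical value. This raises the question of whether the exact posterior has its classical normality and optimality whatever the shape of the lattice and however strong the interaction.

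Earlier answers are of three kinds.

First, for stationary fields on $\mathbb Z^d$, local asymptotic normality and efficiency are known under weak-dependence conditions (Mase 1984; Janžura 1997). Central limit theorems hold under summability of covariances (Newman 1983), and Pickard (1987) treated the square lattice through its exact solution. Dereudre and Lavancier (2017) describe the limiting law of the maximum likelihood estimator (MLE) for general Gibbs models as an open question.

Second, on general graphs, rates of convergence are known for the MPLE (Chatterjee 2007; Bhattacharya and Mukherjee 2018; Ghosal and Mukherjee 2020). Limiting laws for the MLE have been found on dense regular graphs (Xu and Mukherjee 2023).

Third, normal limits follow from the absence of complex zeros of $\varphi$ (Lebowitz, Pittel, Ruelle, and Speer 2016). As we recall in Section 5.3, this settles the case of a fixed $\alpha\ne0$. It does not reach $\alpha=0$, where the zeros in $\beta$ can approach the real axis.

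The case $\alpha=0$ is where phase transitions occur. An irregular graph need not have just one of them: different parts can order at different values of $\beta$, and the number of such values can grow with $n$. Convexity of $\log\varphi$ shows that $\operatorname{Var}T=O(n)$ for most $\beta$. It does not stop $ET$ from being a staircase in $\beta$ with $\sqrt n$ steps of height $\sqrt n$, in which case normality fails throughout an interval. Some Markov random fields do behave in this way.

In this article, we prove that the attractive autologistic model does not, on any graph of bounded degree (Theorem 1). Like contour Monte Carlo, the proof treats $\beta$ as a variable with a flat distribution. It has two steps that we believe to be new. The first is a uniform estimate: in a small field $\alpha=h$, the logarithmic derivative in $\beta$ of every site mean is $o(1/h)$. The second is an approximate sub-mean-value inequality for $\operatorname{Var}T$ as a function of $\beta$, which becomes an approximate equality after integration.

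As a by-product, the energy per site cannot develop a jump along any sequence of bounded-degree graphs (Corollary 1). Continuity of the energy was proved for $\mathbb Z^d$ by Bodineau (2006) and Aizenman, Duminil-Copin, and Sidoravicius (2015), and for amenable transitive graphs by Raoufi (2020). Hutchcroft (2023) obtained related results on nonamenable groups. The link between a jump of the energy and cut edges of random currents comes from Raoufi's work.

The rest of the article proceeds as follows. Section 2 reviews random currents. Section 3 proves the main theorem. Section 4 gives a Markov random field for which its conclusion fails. Section 5 derives the consequences for Bayesian and likelihood inference, and Section 6 discusses limitations.

## 2. A BRIEF REVIEW OF RANDOM CURRENTS

Throughout, graphs have maximum degree at most $\Delta\ge2$, and $\beta$ lies in a compact interval $I\subset(0,\infty)$. The letters $c$ and $C$ denote positive constants that depend only on $\Delta$, $I$ and, where one is imposed, the bound on $|\alpha|$. Since $I$ is arbitrary, we enlarge it when convenient. By symmetry we may take $\alpha\ge0$. In this section $\alpha=h>0$.

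For $D\subset V$, let $\langle\cdot\rangle_D$ denote expectation under (1.1) on the subgraph induced by $D$. Put $s_X=\prod_{x\in X}s_x$ and $m_x^D=\langle s_x\rangle_D$, with $m_x^D=0$ for $x\notin D$. We omit $D$ when $D=V$. We use two classical results (see Friedli and Velenik 2017, chap. 3).

- *Griffiths' inequalities.* If $\alpha,\beta\ge0$, then $\langle s_X\rangle\ge0$ and $\operatorname{Cov}(s_X,s_{X'})\ge0$. Hence $\langle s_X\rangle$ does not decrease when $\alpha$ or $\beta$ is increased or when edges are added.
- *The Lee–Yang theorem.* If $\beta\ge0$ and $\alpha$ is replaced by site-dependent complex numbers with positive real parts, then $\varphi\ne0$.

The remaining material is a form of the random current method of Griffiths, Hurst, and Sherman (1970) and Aizenman (1982); see also Lupu and Werner (2016). We include proofs to fix the normalizations.

### 2.1 The Representation

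Add a *ghost* vertex $g$ joined to every site. Give the edges of $E$ the weight $t_e=t=\tanh\beta$, and the ghost edges the weight $t_e=\lambda=\tanh h$. For a set $F$ of edges, let $w(F)=\prod_{e\in F}t_e$, and let $\partial F$ be the set of sites of odd degree in $F$. The ghost is not counted as a site.

Let $Z_D^X$ be the sum of $w(F)$ over edge sets on $D\cup\{g\}$ with $\partial F=X$, and write $Z_D=Z_D^\emptyset$. Expanding the exponentials in (1.1) gives

$$\var\varphi=2^n(\cosh\beta)^{|E|}(\cosh h)^nZ,\qquad \langle s_X\rangle_D=Z_D^X/Z_D.\tag{2.1}$$

Define a measure $\mu_D^X$ as follows. A pair $(F,F')$ with $\partial F=X$ and $\partial F'=\emptyset$ has weight $w(F)w(F')/Z_D^2$. Independently, each edge $e$ is placed in a set $\xi$ with probability $t_e^2$. The total mass is $\langle s_X\rangle_D$. Put

$$\omega=F\cup F'\cup\xi,\qquad O=F\triangle F'.$$

Connections, written $\leftrightarrow$, always refer to $\omega$. We abbreviate $\mu^{\{a\}\triangle\{u\}}$ to $\mu^{au}$. Checking one edge at a time, we find that a triple $(\omega,O,F)$ with $O,F\subset\omega$ and $\partial O=\partial F=X$ has weight

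$$Z_D^{-2}\prod_{e\in O}t_e\prod_{e\in\omega\setminus O}t_e^2\prod_{e\notin\omega}(1-t_e^2).\tag{2.2}$$

This weight does not involve $F$. Thus, *given $(\omega,O)$, the set $F$ is uniform among the subsets of $\omega$ with $\partial F=X$.*

Similarly, $m_am_u$ is the sum of (2.2) over triples with $\partial O=\{a\}\triangle\{u\}$ and $\partial F=\{a\}$. For given $(\omega,O)$ there are no such $F$ unless $a\leftrightarrow g$. In that case they are as numerous as those with $\partial F=\partial O$. Therefore

$$m_x^2=\mu^\emptyset(x\leftrightarrow g),\qquad \operatorname{Cov}(s_a,s_u)=\mu^{au}(a\not\leftrightarrow g).\tag{2.3}$$

### 2.2 Pivotal Edges

Let $P_D^a=\mu_D^{\{a\}}/m_a^D$. Under $P^a$ we always have $a\leftrightarrow g$. An edge is *pivotal* if its removal from $\omega$ separates $a$ from $g$. At most one ghost edge is pivotal.

List the pivotal edges of $E$ in their order from $a$ as $e_k=u_kv_k$, $k=1,\dots,N$, with $u_k$ on the side of $a$. Let $A_k$ be the component of $a$ in $\omega\setminus\{e_k\}$, and let $D_k=V\setminus A_k$. Put $v_0=a$ and $D_0=V$. This decomposition parallels that of Menshikov (1986) for percolation.

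A *patch* $Q$ consists of a set $A\subset V$ containing $a$, an endpoint $u\in A$, and values of $(\omega,O,F)$ on the edges within $A$. We require that $\omega$ connect $A$ and that $\partial O=\partial F=\{a\}\triangle\{u\}$. Let $\ell(Q)$ be the number of edges whose removal separates $a$ from $u$ in the patch. Define

$$M(Q)=\sum_{x\in V}\bigl(m_x-m_x^{V\setminus A}\bigr),$$

a sum of nonnegative terms.

Let $Q_k$ be the patch on $A_k$ with endpoint $u_k$. Let $\mathcal F_k$ be generated by $(Q_j,e_j)$ for $j\le\min(k,N)$. Let $\nu_a$ be the measure on pairs $(u,\text{configuration})$ that equals $\mu^{au}/m_a$, restricted to $\{a\not\leftrightarrow g\}$, for each $u\in V$. Under $\nu_a$, the component of $a$ is a patch $Q$ with endpoint $u$. Finally, put $\kappa=t/(1-t^2)$.

**Lemma 1.**

(a) *For $e\in E$, $P^a(e\text{ is pivotal})=\kappa\operatorname{Cov}(s_a,s_e)/m_a$. Hence $m_aE^aN=\kappa\,\partial_\beta m_a$.*

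(b) *On $\{N\ge k\}$, given $\mathcal F_k$, the triple on $D_k\cup\{g\}$ has law $P_{D_k}^{v_k}$. Its pivotal edges in $E$ are $e_{k+1},\dots,e_N$.*

(c) *For every function $\psi\ge0$, every $\delta\in(0,1]$ and every $j\ge0$,*

$$E^a\sum_{k=1}^N\psi(Q_k)\,1\{m_{v_k}^{D_k}\le\delta\}\le\kappa\Delta\delta\int\psi\,d\nu_a,\qquad \nu_a(\ell\ge j)\le\frac{P^a(N\ge j)}h.$$

(d) $\int M\,d\nu_a\le2/h^2$.

**Proof:** By (2.1),

$$\frac{\partial\log m_a}{\partial\log t_e}=P^a(e\in F)-P^a(e\in F'),$$

and the left side equals $\kappa\operatorname{Cov}(s_a,s_e)/m_a$. Condition on $(\omega,O)$. The difference of probabilities is zero if $e\notin O$. It is also zero if $e$ lies on a cycle of $\omega$, because $F$ is uniform. Otherwise $e$ is a bridge of $\omega$ belonging to $O$. These bridges are exactly the pivotal edges, and for them the difference is one. This proves (a).

Let $Q$ be a patch on $A$ with endpoint $u$, and let $v\notin A$ be a neighbor of $u$. The product form (2.2) gives

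$$P^a(Q_k=Q,\ e_k=uv)=\kappa\,m_v^{V\setminus A}\,\nu_a(Q),\qquad k=\ell(Q)+1.$$

On this event, the only constraint on the triple on $(V\setminus A)\cup\{g\}$ is $\partial O=\partial F=\{v\}$. This proves (b) and the first part of (c).

In the same way, the event that $ug$ is pivotal with patch $Q$ has probability $\lambda(1-\lambda^2)^{-1}\nu_a(Q)\ge h\,\nu_a(Q)$. These events are disjoint, and on each of them $N=\ell(Q)$. This proves the second part of (c).

By (2.1) and (2.2), $m_a\nu_a(Q)$ depends on $h$ only through the factor $(\varphi_{V\setminus A}/\varphi_V)^2$, where $\varphi_D$ is the normalizing constant on $D$. Its logarithmic derivative in $h$ is therefore $-2M(Q)$. Since $\partial_hm_a=\sum_Qm_a\nu_a(Q)$ by (2.3), we obtain

$$\partial_h^2m_a=-2m_a\int M\,d\nu_a .$$

Write $m_a=(1-\chi)/(1+\chi)$, where $\chi$ is the ratio of the sums over $s_a=-1$ and over $s_a=1$. Varying the field at $a$ in the Lee–Yang theorem shows that $|\chi|<1$ whenever $\operatorname{Re}h>0$. So $m_a$ is analytic with positive real part on that half-plane. Carathéodory's coefficient inequality on the disk of radius $h$ about $h$ gives $|\partial_h^2m_a|\le4m_a/h^2$, and (d) follows. □

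Let $\bar N(h)$ be the supremum of $E^aN$ over all graphs of degree at most $\Delta$, all sites $a$ and all $\beta\in I$. Lemma 1(c) with $j=0$ shows that $\nu_a$ has mass at most $1/h$. Parts (b) and (c), together with $N(N+1)/2=\sum_{k=1}^N(1+N-k)$, then give

$$\bar N(h)\le C/h,\qquad E^a\{N(N+1)/2\}\le\{1+\bar N(h)\}\,E^aN.\tag{2.4}$$

## 3. NORMALITY OF THE INTERACTION STATISTIC

Our main result is the following theorem.

**Theorem 1.** *Fix $\Delta$, a compact interval $I\subset(0,\infty)$ and $\alpha_1<\infty$. There is a sequence $\epsilon_n\to0$ with the following property. Let $G$ be any graph with $n$ sites, degree at most $\Delta$ and no isolated sites, and let $|\alpha|\le\alpha_1$. Then there is a set $\mathcal B(G,\alpha)\subset I$ of Lebesgue measure at most $\epsilon_n$ such that, for every $\beta\in I\setminus\mathcal B(G,\alpha)$,*

$$\sup_{|u|\le1/\epsilon_n}\left|\log E_{\alpha,\beta}\exp\left\{u\,\frac{T-E_{\alpha,\beta}T}{\sqrt{\operatorname{Var}_{\alpha,\beta}T}}\right\}-\frac{u^2}2\right|\le\epsilon_n.\tag{3.1}$$

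The idea of the proof is to add a field $h$ much smaller than $n^{-1/2}$, which has a negligible effect on the fluctuations of $T$ for most $\beta$. In that field, we show that $\operatorname{Var}T$ is nearly constant over most intervals of length $n^{-1/2}$. The bound $\bar N(h)\le C/h$ just fails to give this, so we first improve it.

### 3.1 A Uniform Bound on Pivotal Edges

**Proposition 1.** *As $h\to0$, $h\bar N(h)\to0$. Equivalently, $\partial_\beta\log m_a=o(1/h)$ uniformly over graphs of degree at most $\Delta$, sites $a$ and $\beta\in I$.*

We need a preliminary fact: once a patch has been removed, few sites near it remain magnetized. The proof uses an exploration in the spirit of Aizenman, Kesten, and Newman (1987).

Distances are graph distances in $G$. Let $\Gamma$ be the vertex set of the component of $a$ in $F$. For an integer $R\ge1$, put $\varepsilon=\Delta^{-R-1}$. Let $Y(Q)$ be the number of sites $x$ within distance $R$ of $\Gamma$ that have $m_x^{V\setminus A}\ge\varepsilon$.

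**Lemma 2.** *There are positive constants $c_R$ and $C_R$, depending only on $R$, $\Delta$ and $I$, such that $\nu_a(Y\ge j)\le C_R\lambda^{-1}e^{-c_Rj}$ for all $j\ge1$.*

**Proof:** Fix $(F,F')$ with $g\notin\Gamma$. The edges then belong to $\omega$ independently, and those of $E$ do so with probability at least $p=\min_I\tanh^2\beta$. Let $b_i$ be the number of sites at distance $i$ from $\Gamma$ that are connected to $g$.

Suppose that $b_0=0$ and $b_1+\dots+b_R\ge J>0$. Put $J_i=(p/2\Delta)^{R-i}J/R$. Then for some $i\in\{1,\dots,R\}$ we have $b_i\ge J_i$ and $b_{i-1}<J_{i-1}$.

Fix $i$, and assign to each site at distance $i$ one edge leading to distance $i-1$. Explore the component of $g$, revealing one at a time all the edges that touch it. On the event just described, at least $J_i$ assigned edges are revealed. Fewer than $\Delta J_{i-1}=pJ_i/2$ of them belong to $\omega$. By the binomial Chernoff bound, this has probability at most $e^{-pJ_i/8}$.

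Next we sum over $u$, $F$ and $F'$. If $\partial F=\{a\}\triangle\{u\}$ and $g\notin\Gamma$, then $u\in\Gamma$ and $\partial(F\cup\{ug\})=\{a\}$. The map $(u,F)\mapsto F\cup\{ug\}$ is injective: in the image, $u$ is the only site that has a ghost edge and is joined to $a$ by edges of $E$. Hence $\sum_u\mu^{au}(g\notin\Gamma)\le m_a/\lambda$, and

$$\nu_a(b_1+\dots+b_R\ge J)\le\lambda^{-1}R\,e^{-pJ_1/8}.$$

Finally, under $\nu_a$ and given $Q$, the triple off $A$ has law $\mu^\emptyset_{V\setminus A}$. By (2.3), each of the $Y$ sites is connected to $g$ with probability at least $\varepsilon^2$. Thus, with conditional probability at least $\varepsilon^2/2$, at least $\varepsilon^2Y/2$ of them are connected to $g$. Taking $J=\varepsilon^2j/2$ completes the proof. □

**Proof of Proposition 1:** Fix $K\ge1$, numbers $\delta,\gamma\in(0,1)$, an integer $r\ge1$ and an even integer $R\ge2$. Let $h\le1$ be small in terms of these parameters. All estimates below are uniform in $G$, $a$ and $\beta$. We divide the indices $1,\dots,N$ into several types and bound the expected number of each.

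*Step 1: The magnetization near the pivotal edges.* For $1\le k\le N+1$, let $U_k$ be the set of sites within distance $R$ of $\{v_0,\dots,v_{k-1}\}$, and put

$$W_k=\sum_{x\in U_k}m_x .$$

Then $W_k$ is nondecreasing in $k$ and $\mathcal F_{k-1}$-measurable. For $k\le N$, the sites $v_0,\dots,v_{k-1}$ lie in the set $\Gamma$ of the patch $Q_k$, and $|U_k|\le k/\varepsilon$. Writing $m_x=(m_x-m_x^{D_k})+m_x^{D_k}$ gives

$$W_k\le M(Q_k)+k+Y(Q_k).$$

Consider the expected number of $k\le N$ for which each term on the right exceeds $K/h$. For the first term it is at most $C/(Kh)$, by Lemma 1(c), Lemma 1(d) and Markov's inequality. For the second it is at most $C/(Kh)$, by (2.4). For the third it tends to zero with $h$, by Lemma 1(c) and Lemma 2.

Let $k^*$ be the number of $k\in\{1,\dots,N\}$ with $W_k\le3K/h$. We have shown that

$$E^a(N-k^*)\le C/(Kh)+o(1).\tag{3.2}$$

For $e\in E$, put $\pi_k(e)=P^a(e\text{ is pivotal}\mid\mathcal F_k)$. Give each index $j$ with $r\le j<k^*$ the first of the following labels that applies:

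- *weak*, if $m_{v_j}^{D_j}\le\delta$;
- *remote*, if $v_j\notin U_{j-r+1}$;
- *unforeseen*, if $\pi_k(e_j)<\gamma$ for some $k$ with $j-r\le k<j$;
- *regular*, otherwise.

By Lemma 1(c), the expected number of weak indices is at most $C\delta/h$. Every other labeled index has $m_{v_j}>\delta$.

*Step 2: Remote indices.* Removing the edge $xg$ from $F$ shows that $\mu^\emptyset(xg\in F)\le\lambda m_x$. Hence $\mu^\emptyset(xg\in\omega)\le3h$.

Suppose that $m_v>\delta$ and $1\le i\le R/2$. A path from $v$ to $g$ either visits a site at distance $i$ from $v$ or uses the ghost edge of a closer site. So (2.3) gives, for small $h$,

$$\sum_{x:\,\operatorname{dist}(x,v)=i}m_x\ \ge\ m_v^2-3h\Delta^{R+1}\ \ge\ \delta^2/2 .$$

The ball of radius $R/2$ about $v$ therefore has total magnetization at least $\delta^2R/4$.

For the remote indices in one residue class modulo $r$, the sites $v_j$ are more than $R$ apart. Their balls are disjoint and lie in $U_{k^*}$. Thus there are at most $12Kr/(\delta^2Rh)$ remote indices.

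*Step 3: Unforeseen indices.* For $e\in E$, let $\tau_e$ be the first $k\in\{0,\dots,N\}$ at which all of the following hold:

- $W_{k+1}\le3K/h$;
- $e$ has an endpoint $x\in U_{k+1}$ with $m_x>\delta$;
- $\pi_k(e)<\gamma$.

Put $\tau_e=\infty$ if there is no such $k$. This is a stopping time, so

$$P^a(\tau_e<\infty,\ e\text{ is pivotal})\le\gamma\,P^a(\tau_e<\infty).$$

In every configuration, at most $3K\Delta/(\delta h)$ edges have $\tau_e<\infty$. If $j$ is unforeseen, then $\tau_{e_j}<\infty$, because $j$ is neither weak nor remote. The expected number of unforeseen indices is therefore at most $3K\Delta\gamma/(\delta h)$.

*Step 4: Regular indices.* We show that any $r$ consecutive indices include at most $q_0$ regular ones, where $q_0$ depends only on $\delta$, $\gamma$ and $I$.

Let $k<j$ be regular indices in such a window, and write $\operatorname{Cov}_k$ for covariance in the model on $D_k$. Parts (a) and (b) of Lemma 1 give

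$$\operatorname{Cov}_k(s_{v_k},s_{e_j})=m_{v_k}^{D_k}\,\pi_k(e_j)/\kappa\ \ge\ \rho,\qquad\rho=\delta\gamma/\max_I\kappa.\tag{3.3}$$

Color a triple $k<i<j$ of regular indices in the window red if $\operatorname{Cov}_k(s_{e_i},s_{e_j})\ge\rho^2/2$, and blue otherwise.

Suppose that all triples from $k<j_1<\dots<j_q$ are blue. Then the variance of $\sum_is_{e_{j_i}}$ on $D_k$ is at most $q+q^2\rho^2/2$. By (3.3) and the Cauchy–Schwarz inequality, it is at least $q^2\rho^2$. Hence $q\le2/\rho^2$.

Deleting an edge $e$ from a graph lowers the mean of $s_{e'}$ by exactly

$$\frac{t\operatorname{Cov}(s_e,s_{e'})}{1-t\langle s_e\rangle}\ \ge\ t\operatorname{Cov}(s_e,s_{e'}).$$

For $k<i<j$, the graph on $D_i$ is a subgraph of the graph on $D_k$. It contains $e_j$ but not $e_i$. For a red triple, Griffiths' inequalities therefore give

$$\langle s_{e_j}\rangle_{D_k}-\langle s_{e_j}\rangle_{D_i}\ge t\rho^2/2.$$

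If all triples from $k_1<\dots<k_q<j$ are red, we may add these drops to get $(q-1)t\rho^2/2\le1$.

Monochromatic sets of both colors thus have bounded size, and Ramsey's theorem for triples supplies $q_0$. It follows that there are at most $q_0(N/r+1)$ regular indices.

*Step 5: Conclusion.* At most $r$ of the indices up to $k^*$ are unlabeled. Combining the four steps with (2.4), we get

$$\limsup_{h\to0}h\bar N(h)\le\frac CK+C\delta+\frac{3K\Delta\gamma}\delta+\frac{Cq_0}r+\frac{12Kr}{\delta^2R}.$$

Choosing $K$, $\delta$, $\gamma$, $r$ and $R$, in this order, makes the right side arbitrarily small. □

### 3.2 Regularity of the Variance

Put $v_h(\beta)=n^{-1}\operatorname{Var}_{h,\beta}T$. This is the derivative in $\beta$ of $n^{-1}E_{h,\beta}T$, so $\int_Iv_h\le\Delta$.

**Proposition 2.** *For each $\eta\in(0,1)$ there is $y_0=y_0(\eta,\Delta,I)>0$ such that the following holds for $0<y<y_0$, for $h\ge\eta y$ and for every graph of degree at most $\Delta$. There is a smooth function $\tilde v$ on $I$ with*

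$$\int_I|v_h-\tilde v|\le C\eta,\qquad\sup_I|\tilde v|+\int_I|\tilde v'|\le C/y.$$

**Proof:** Put $\theta=\log t$ and $L(\theta)=\log Z$. Let $|F|$ denote the number of edges of $E$ in $F$. Under the probability measure $\mu^\emptyset$, we have $L'=E|F|$ and $L''=\operatorname{Var}|F|$. In particular, $L''\ge0$ and $\int_{\mathbb R}L''\le|E|$.

Let $k_y(z)=(y-|z|)_+/y^2$ be the triangular kernel. Since $F$ and $F'$ are independent,

$$y^2(k_y*L'')(\theta)=L(\theta+y)+L(\theta-y)-2L(\theta)=\log E\,e^{y(|F'|-|F|)}.\tag{3.4}$$

*Step 1: A sub-mean-value inequality.* Given $(\omega,O)$, the set $F$ is uniform on the group of even subgraphs of $\omega$. For $e\in O\cap E$, the function $\chi_e(F)=(-1)^{1\{e\in F\}}$ is a character of this group. It is nontrivial because $O$ belongs to the group.

Partition $O\cap E$ into classes $S$ of edges that have the same character $\chi_S$. Then

$$|F'|-|F|=\sum_S|S|\chi_S .$$

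Orthogonality of characters gives $2L''=E\sum_S|S|^2$.

Now write $e^{y|S|\chi_S}=\cosh(y|S|)+\chi_S\sinh(y|S|)$. Every product of characters has nonnegative mean, so

$$E\{e^{y(|F'|-|F|)}\mid\omega,O\}\ge\prod_S\cosh(y|S|).$$

We apply Jensen's inequality in (3.4), together with the bound $\log\cosh z\ge(1-\eta)z^2/2$ for $0\le z\le\eta$. This yields

$$L''-k_y*L''\le\eta L''+\mathcal T/2,\qquad\mathcal T=E\sum_{|S|>\eta/y}|S|^2.\tag{3.5}$$

*Step 2: Large classes.* Put $b=\eta/y$, and assume that $b\ge8$. Let $S$ be a class with $|S|>b$. An even subgraph of $\omega$ contains either all of $S$ or none of it. In particular, some cycle of $\omega$ contains $S$.

Removing $S$ cuts this cycle into $|S|$ arcs. They lie in distinct components of $\omega\setminus S$, for otherwise some even subgraph would contain only part of $S$. At most one of these components contains $g$. Number the edges of $S$ cyclically so that this component, if it exists, lies between the last edge and the first.

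At least $|S|^2/16$ pairs of edges of $S$ have $|S|/2$ or more edges of $S$ between them in this numbering. Take such a pair $aa'$, $uu'$, with $a$ and $u$ the inner endpoints. Removing the pair isolates a component $A$ that contains $a$ and $u$ but none of $a'$, $u'$, $g$.

Given $(\omega,O)$, we have $S\subset F$ with probability $1/2$. In that case $A$ carries a patch $Q$ with $\ell(Q)\ge b/2$. By (2.2), the probability that two specified edges $aa'$ and $uu'$ lie in $O\cap F$ and isolate a specified patch $Q$ in this way is

$$\kappa^2m_a\,\nu_a(Q)\,\langle s_{a'}s_{u'}\rangle_{V\setminus A}\le\kappa^2m_a\,\nu_a(Q).$$

Summing, and then using Lemma 1(c), (2.4) and Lemma 1(a), we find

$$\mathcal T\le C\sum_am_a\,\nu_a(\ell\ge b/2)\le\frac C{hb^2}\sum_am_aE^aN^2\le\frac{C\{1+\bar N(h)\}}{hb^2}\sum_a\partial_\beta m_a .$$

Each $\partial_\beta m_a$ has integral at most one. Hence

$$\frac1n\int_I\mathcal T\,d\beta\le\frac{Cy^2\{1+\bar N(h)\}}{\eta^2h}.\tag{3.6}$$

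For $\eta y\le h\le\sqrt y$, the right side is at most $C\eta^{-4}h\{1+\bar N(h)\}$. This tends to zero with $y$, uniformly in such $h$, by Proposition 1. For $h>\sqrt y$, the right side is at most $C\eta^{-2}y$, by (2.4). So (3.6) is at most $\eta$ when $y$ is small.

*Step 3: Integration.* Let $d=L''-k_y*L''$. Choose a fixed Lipschitz function $\psi(\theta)$ with compact support in $(-\infty,0)$ and values in $[0,1]$, equal to one on the image of $I$. We use (3.5) and (3.6) on an interval large enough to cover its support. They give $\int\psi d_+\le C\eta n$. Moreover,

$$\left|\int\psi d\right|=\left|\int(\psi-k_y*\psi)L''\right|\le Cyn .$$

Since $|d|=2d_+-d$, it follows that $\int\psi|d|\le C\eta n$ for small $y$.

By (2.1),

$$nv_h=|E|\cosh^{-2}\beta+L''(\theta)\,\theta'(\beta)^2+L'(\theta)\,\theta''(\beta).$$

Define $n\tilde v$ by replacing $L''$ with $k_y*L''$ in this formula. We have $\sup k_y*L''\le|E|/y$ and $\int|(k_y*L'')'|\le2|E|/y$. The proposition follows. □

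### 3.3 Proof of the Main Theorem

We first record a lower bound on the variance. If $G$ has no isolated sites and $|\alpha|\le\alpha_1$, then

$$\operatorname{Var}(a_1T_1+a_2T)\ge cn(a_1^2+a_2^2).\tag{3.7}$$

To see this, choose a set $X$ of at least $n/(\Delta+1)$ pairwise nonadjacent sites, and condition on the spins outside $X$. The mean conditional variance is at least

$$c\sum_{x\in X}E\Bigl(a_1+a_2\sum_{x':\,xx'\in E}s_{x'}\Bigr)^2 .$$

The inner sum equals each of $\pm\deg x$ with probability at least $c$, which gives (3.7).

**Proof of Theorem 1:** Let $\alpha\ge0$, and put

$$K_\alpha(\beta,u)=\log E_{\alpha,\beta}\exp\{u(T-E_{\alpha,\beta}T)/\sqrt n\}.$$

Fix $U\ge1$ and $\eta\in(0,1)$. Set

$$z=U/\sqrt n,\qquad y=z/\sqrt\eta,\qquad h=\max(\alpha,\eta y).$$

Thus $0\le h-\alpha\le\sqrt\eta\,z$. For large $n$, Proposition 2 shows that

$$\int_I|v_h(\beta+z')-v_h(\beta)|\,d\beta\le C(\eta+z/y)\le C\sqrt\eta\qquad(|z'|\le z).$$

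Taylor's formula reads $K_h(\beta,u)=\int_0^u(u-w)\,v_h(\beta+w/\sqrt n)\,dw$. Hence

$$\int_I\sup_{|u|\le U}\bigl|K_h(\beta,u)-\tfrac12u^2v_h(\beta)\bigr|\,d\beta\le CU^2\sqrt\eta.\tag{3.8}$$

We now remove the added field. The function $H(\beta)=E_{h,\beta}T-E_{\alpha,\beta}T$ is nonnegative by Griffiths' inequalities. It is the derivative of $\log\varphi(h,\beta)-\log\varphi(\alpha,\beta)$, which lies between $0$ and $n(h-\alpha)$. Therefore

$$\int_0^\infty H\,d\beta\le n(h-\alpha).\tag{3.9}$$

Since $K_h-K_\alpha=\int_0^{u/\sqrt n}\{H(\beta+w)-H(\beta)\}\,dw$, we obtain

$$\int_I\sup_{|u|\le U}|K_h-K_\alpha|\,d\beta\le4zn(h-\alpha)\le4U^2\sqrt\eta.\tag{3.10}$$

Let $\epsilon,\zeta>0$. Take $\eta$ small and then $n$ large, and apply Markov's inequality to (3.8), (3.10) and $\int_Iv_h\le\Delta$. Outside a set of measure at most $\epsilon$,

$$v_h(\beta)\le2\Delta/\epsilon,\qquad\sup_{|u|\le U}\bigl|K_\alpha(\beta,u)-\tfrac12u^2v_h(\beta)\bigr|\le\zeta .$$

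Convergence of moment generating functions on $[-1,1]$ implies convergence of variances. By a subsequence argument, $|v_\alpha(\beta)-v_h(\beta)|$ is therefore as small as we wish at these $\beta$, once $\zeta$ is small enough in terms of $\epsilon$. Also $v_\alpha\ge c$ by (3.7), so we may replace $u$ with $u/\sqrt{v_\alpha(\beta)}$.

Since $U$ was arbitrary, we conclude the following. For each fixed $\epsilon$ and all $n\ge n_0(\epsilon,\Delta,I,\alpha_1)$, the inequality (3.1), with $\epsilon$ in place of $\epsilon_n$, holds outside a set of measure at most $\epsilon$. Letting $\epsilon$ decrease slowly with $n$ completes the proof. □

**Corollary 1.** *For each $\epsilon>0$ there is $z=z(\epsilon,\Delta,I)>0$ such that*

$$0\le E_{\alpha,\beta+z}T-E_{\alpha,\beta}T\le\epsilon n$$

*for every graph of degree at most $\Delta$, every real $\alpha$ and every $\beta\in I$.*

**Proof:** Let $\alpha\ge0$. Given $\eta$, take $y$ small, $z=\sqrt\eta\,y$ and $h=\max(\alpha,\eta y)$. By monotonicity and (3.9),

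$$E_{\alpha,\beta}T\ge\frac1z\int_{\beta-z}^\beta E_{\alpha,\beta'}T\,d\beta'\ge E_{h,\beta-z}T-n\sqrt\eta .$$

Also $E_{\alpha,\beta+z}T\le E_{h,\beta+z}T$. The increment is thus at most $n\sqrt\eta+n\int_{\beta-z}^{\beta+z}v_h$. By Proposition 2, this is at most $Cn\sqrt\eta$. □

## 4. AN EXAMPLE WHERE NORMALITY FAILS

Theorem 1 does not extend to all Markov random fields with bounded degree and bounded interactions. Consider the Potts model with a large number of colors on a two-dimensional torus of $m$ sites. Borgs, Kotecký, and Miracle-Solé (1991) showed that, near the transition point $\beta_t$, its normalizing constant is asymptotic to a sum of two terms, one ordered and one disordered. The two terms have different energies per site. Consequently, at inverse temperatures $\beta_t+O(1/m)$, every subsequential limit law of the energy per site is a nondegenerate two-point distribution.

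Take $m$ disjoint copies of the torus, so that $n=m^2$. Let $T$ be the sum of their interaction statistics, with weight $\beta_t/(1+j/m)$ on copy $j$. Then copy $j$ has its transition at $\beta=1+j/m$. For each $\beta\in[1,2]$, some copy is within $O(1/m)$ of its transition. That copy contributes to $T/\sqrt n$ an independent summand with two-point limits.

Since $\int_1^2\operatorname{Var}T\,d\beta=O(n)$, we have $\operatorname{Var}T=O(n)$ on a set of measure at least $1/2$. By Cramér's decomposition theorem, the standardized $T$ has no normal limit along any sequence of parameters taken from these sets. Theorem 1 says that no choice of a bounded-degree graph can make the attractive autologistic model imitate this example.

## 5. INFERENCE FOR THE AUTOLOGISTIC MODEL

### 5.1 Preliminaries

Let $G_n$ be any sequence of graphs with $n$ sites, degree at most $\Delta$ and no isolated sites. One configuration is observed from (1.1). The unknown parameter $\boldsymbol\theta$ is either $\beta$ or $(\alpha,\beta)$, and its true value $\boldsymbol\theta_n$ stays in a compact set. Let $\mathbf T$ be the corresponding sufficient statistic, let $\Sigma_n$ be its covariance at $\boldsymbol\theta_n$, and put $\mathbf z_n=\Sigma_n^{-1/2}(\mathbf T-E\mathbf T)$.

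We take the prior density to be proportional to $p(\boldsymbol\theta)\varphi(\boldsymbol\theta)^{-\tau_n}$. Here $p$ is bounded, has bounded support, and is continuous and positive near the compact set. We require $0\le\tau_n=o(n^{-1/2})$. This covers fixed priors, and also the prior of Liang (2007) when its hyperparameter is small.

We say that *the normal theory holds* if the following three statements are true.

(N1) We have $\mathbf z_n\Rightarrow N(\mathbf 0,\mathbf I)$. For each $\mathbf u$, the log-likelihood ratio of $\boldsymbol\theta_n+\Sigma_n^{-1/2}\mathbf u$ to $\boldsymbol\theta_n$ is $\mathbf u'\mathbf z_n-|\mathbf u|^2/2+o(1)$.

(N2) The MLE $\hat{\boldsymbol\theta}_n$ exists with probability tending to one. Both it and the posterior mean equal $\boldsymbol\theta_n+\Sigma_n^{-1/2}\{\mathbf z_n+o_P(1)\}$.

(N3) The total variation distance between the posterior and $N(\hat{\boldsymbol\theta}_n,\hat\Sigma_n^{-1})$ tends to zero in probability, where $\hat\Sigma_n$ is the covariance of $\mathbf T$ at $\hat{\boldsymbol\theta}_n$.

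Statement (N1) is local asymptotic normality. Together with (N2), it makes both estimators efficient in the sense of the convolution and local asymptotic minimax theorems (van der Vaart 1998, chap. 8). The next lemma is a standard convexity argument.

**Lemma 3.** *If $K_n(\mathbf u)=\log Ee^{\mathbf u'\mathbf z_n}\to|\mathbf u|^2/2$ for every $\mathbf u$, then the normal theory holds.*

**Proof:** The log-likelihood ratio is exactly $\mathbf u'\mathbf z_n-K_n(\mathbf u)$. Convergence of moment generating functions gives (N1). It also gives locally uniform convergence of $K_n$ and its first two derivatives.

The MLE corresponds to the solution of $\nabla K_n(\mathbf u)=\mathbf z_n$, which is $\mathbf z_n+o_P(1)$. Evaluating $\nabla^2K_n$ there shows that $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\to\mathbf I$ in probability.

By (3.7), $\|\Sigma_n^{-1/2}\|\le C/\sqrt n$, and clearly $|\nabla\log\varphi|\le Cn$. So the ratio of the prior at $\boldsymbol\theta_n+\Sigma_n^{-1/2}\mathbf u$ to the prior at $\boldsymbol\theta_n$ tends to one locally uniformly. It is also bounded by a constant times $e^{o(1)|\mathbf u|}$.

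Fix $b>0$. For large $n$, convexity gives $K_n(\mathbf u)\ge b|\mathbf u|/4$ whenever $|\mathbf u|\ge b$. On the event $|\mathbf z_n|\le b/8$, the product of the likelihood ratio and the prior ratio is thus $O(e^{-b|\mathbf u|/10})$ in that region. By dominated convergence, on this event the product differs from $\exp(\mathbf u'\mathbf z_n-|\mathbf u|^2/2)$ by $o(1)$ in $L^1\{(1+|\mathbf u|)d\mathbf u\}$. Since $\mathbf z_n$ is tight and $b$ is arbitrary, (N2) and (N3) follow. □

### 5.2 The Interaction Parameter

**Theorem 2.** *Let $\alpha_n$ be known, with $|\alpha_n|\le\alpha_1$. The values $\alpha_n=0$ and $\alpha_n\to0$ are allowed. Then the normal theory holds for $\beta$ along every sequence $\beta_n\in I\setminus\mathcal B(G_n,\alpha_n)$.*

*If instead the true $\beta$ is drawn from a fixed probability density on $I$, then (N2) and (N3) hold under the joint law of $\beta$ and the data, with no exceptional set.*

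**Proof:** The first claim follows from Theorem 1 and Lemma 3. Because it holds along every sequence, the convergence is uniform over $I\setminus\mathcal B(G_n,\alpha_n)$. A fixed density gives $\mathcal B(G_n,\alpha_n)$ a probability tending to zero, which proves the second claim. □

### 5.3 Both Parameters

For completeness we record the case of a nonzero field. It follows quickly from the zero-free regions of Ruelle (1971).

**Theorem 3.** *If $(\alpha_n,\beta_n)$ stays in a compact subset of $\{\alpha\ne0,\ \beta>0\}$, then the normal theory holds for $(\alpha,\beta)$ jointly.*

**Proof:** By symmetry, assume that $\alpha_n\ge2\alpha_0>0$. Up to a nonvanishing factor, $\varphi$ is the Asano contraction of the edge polynomials $1+e^{-2\beta}(z_1+z_2)+z_1z_2$, evaluated with all site variables equal to $e^{-2\alpha}$. Ruelle's contraction lemma says that if these polynomials have no zeros with $|z_1|,|z_2|<r\le1$, then the contraction has none when all site variables have modulus below $r^\Delta$.

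Choose $r<1$ with $r^\Delta>e^{-2\alpha_0}$. For real $\beta>0$, the edge polynomial has no zeros in the open unit bidisk. By compactness, it has none in the closed bidisk of radius $r$ for complex $\beta$ near the given range.

Thus $n^{-1}\log\varphi$ is analytic on a polydisk of fixed radius about $(\alpha_n,\beta_n)$. Its real part is bounded above there, and its value at the center is bounded. The Borel–Carathéodory and Cauchy inequalities then bound its third derivatives on a smaller polydisk. With (3.7), this gives $K_n(\mathbf u)=|\mathbf u|^2/2+O(n^{-1/2})$, and Lemma 3 applies. □

## 6. DISCUSSION

We have shown that the exact likelihood of the attractive autologistic model is asymptotically normal in $\beta$ on every bounded-degree graph without isolated sites, outside a set of vanishing measure. In this setting neither the MPLE nor any other estimator improves on the Bayes estimator in local asymptotic minimax risk. To first order, the posterior uses the normalizing constant only through the root of the likelihood equation and the curvature of $\log\varphi$ there. This indicates where the accuracy of a Monte Carlo estimate of $\varphi$ matters.

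The results have several limitations.

*The exceptional set.* We give no rate for $\epsilon_n$, so the theorems provide no numerical error bound for a lattice of a given size. We also do not locate $\mathcal B(G,\alpha)$. It may move with $n$, so the convergence is in Lebesgue measure and is not asserted at any fixed $\beta$. We expect that the set cannot be removed, because of critical points, but we have not proved this.

*Joint inference at $\alpha=0$.* Theorem 2 takes $\alpha$ as known. In an ordered phase $T_1$ is bimodal, and we make no claim that the joint posterior is normal there.

*Other models.* The proof uses Griffiths' inequalities and the Lee–Yang theorem. It does not cover repulsive interactions, covariate effects of both signs, or unbounded degrees.

## REFERENCES

Aizenman, M. (1982), "Geometric Analysis of $\phi^4$ Fields and Ising Models," *Communications in Mathematical Physics*, 86, 1–48.

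Aizenman, M., Duminil-Copin, H., and Sidoravicius, V. (2015), "Random Currents and Continuity of Ising Model's Spontaneous Magnetization," *Communications in Mathematical Physics*, 334, 719–742.

Aizenman, M., Kesten, H., and Newman, C.M. (1987), "Uniqueness of the Infinite Cluster and Continuity of Connectivity Functions for Short and Long Range Percolation," *Communications in Mathematical Physics*, 111, 505–531.

Besag, J.E. (1974), "Spatial Interaction and the Statistical Analysis of Lattice Systems," *Journal of the Royal Statistical Society*, Series B, 36, 192–236.

Bhattacharya, B.B., and Mukherjee, S. (2018), "Inference in Ising Models," *Bernoulli*, 24, 493–525.

Bodineau, T. (2006), "Translation Invariant Gibbs States for the Ising Model," *Probability Theory and Related Fields*, 135, 153–168.

Borgs, C., Kotecký, R., and Miracle-Solé, S. (1991), "Finite-Size Scaling for Potts Models," *Journal of Statistical Physics*, 62, 529–551.

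Chatterjee, S. (2007), "Estimation in Spin Glasses: A First Step," *The Annals of Statistics*, 35, 1931–1946.

Dereudre, D., and Lavancier, F. (2017), "Consistency of Likelihood Estimation for Gibbs Point Processes," *The Annals of Statistics*, 45, 744–770.

Friedli, S., and Velenik, Y. (2017), *Statistical Mechanics of Lattice Systems*, Cambridge: Cambridge University Press.

Ghosal, P., and Mukherjee, S. (2020), "Joint Estimation of Parameters in Ising Model," *The Annals of Statistics*, 48, 785–810.

Griffiths, R.B., Hurst, C.A., and Sherman, S. (1970), "Concavity of Magnetization of an Ising Ferromagnet in a Positive External Field," *Journal of Mathematical Physics*, 11, 790–795.

Hutchcroft, T. (2023), "Continuity of the Ising Phase Transition on Nonamenable Groups," *Communications in Mathematical Physics*, 404, 227–286.

Janžura, M. (1997), "Asymptotic Results in Parameter Estimation for Gibbs Random Fields," *Kybernetika*, 33, 133–159.

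Lebowitz, J.L., Pittel, B., Ruelle, D., and Speer, E.R. (2016), "Central Limit Theorems, Lee–Yang Zeros, and Graph-Counting Polynomials," *Journal of Combinatorial Theory*, Series A, 141, 147–183.

Liang, F. (2007), "Continuous Contour Monte Carlo for Marginal Density Estimation With an Application to a Spatial Statistical Model," *Journal of Computational and Graphical Statistics*, 16, 608–632.

Lupu, T., and Werner, W. (2016), "A Note on Ising Random Currents, Ising-FK, Loop-Soups and the Gaussian Free Field," *Electronic Communications in Probability*, 21, paper 13.

Mase, S. (1984), "Locally Asymptotic Normality of Gibbs Models on a Lattice," *Advances in Applied Probability*, 16, 585–602.

Menshikov, M.V. (1986), "Coincidence of Critical Points in Percolation Problems," *Soviet Mathematics Doklady*, 33, 856–859.

Newman, C.M. (1983), "A General Central Limit Theorem for FKG Systems," *Communications in Mathematical Physics*, 91, 75–80.

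Pickard, D.K. (1987), "Inference for Discrete Markov Fields: The Simplest Nontrivial Case," *Journal of the American Statistical Association*, 82, 90–96.

Raoufi, A. (2020), "Translation-Invariant Gibbs States of the Ising Model: General Setting," *The Annals of Probability*, 48, 760–777.

Ruelle, D. (1971), "Extension of the Lee–Yang Circle Theorem," *Physical Review Letters*, 26, 303–304.

van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Xu, Y., and Mukherjee, S. (2023), "Inference in Ising Models on Dense Regular Graphs," *The Annals of Statistics*, 51, 1183–1206.
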